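\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\cut}{cut}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\wbar}{\overline{\mathbf{w}}}
\newcommand{\what}{\widehat{\mathbf{w}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{A Short Proof of Cluster Recovery for Generalized Total Variation Minimization via Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of SarcheshmehPour, Tian, Zhang and Jung on clustered federated learning.
It states that solutions of generalized total variation (GTV) minimization are constant on well-connected
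clusters and close to the models trained on each cluster's pooled data. The original proof solves an
auxiliary problem on a contracted graph and builds a dual certificate from vector-valued network flows.
Our contribution is a direct proof. Take the parameter vector at one node of a cluster, clip it to a ball
around the pooled model, and copy the result to the whole cluster. One chain of inequalities shows that
this either changes nothing or strictly lowers the objective. The proof needs no duality, flows or
auxiliary problem. It also applies to each cluster separately and gives half the original error bound,
which is optimal.
\end{abstract}

\section{Introduction}

In federated learning (FL), many devices each hold a dataset that is too small to train a good model.
Devices with similar data would gain from pooling it, but these groups, or clusters, are usually unknown.
Generalized total variation (GTV) minimization \cite{STZJ}, which extends the network Lasso \cite{HLB},
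relies instead on a graph of pairwise similarities. It trains one model per node and penalizes the
differences between neighbouring models.

SarcheshmehPour, Tian, Zhang and Jung \cite[Thm.~2]{STZJ} gave a condition on the cuts inside each cluster
under which this penalty makes the models in a cluster coincide. They also bounded the distance from the
common model to the one obtained by pooling. This paper derives both conclusions by comparing a solution
with a single explicit competitor.

\subsection{Related Work}

The only earlier proof of the full theorem that we know is the primal-dual witness argument of \cite{STZJ}.
It derives optimality conditions from Fenchel duality, contracts each cluster to a node, and analyzes a
primal-dual solution of the contracted problem. The dual solution is then lifted to the original graph.
Inside the clusters, the lifting uses the feasible distribution theorem to obtain a scalar flow and the
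conformal decomposition theorem to turn it into a vector-valued one.

Witness arguments were used before for convex clustering \cite{STY} and for the network Lasso
\cite[Thm.~1]{YG}. These results require each cluster to be a clique, which allows an explicit certificate.
The error radius that we obtain already appears, for the Euclidean norm, in \cite[Eqs.~(5), (9)]{YG}.
The recent guarantee \cite[Thm.~4.6]{SAGP} allows non-smooth losses but concerns the complete graph with
uniform weights.

Closest to our method are two other works. Ben-Ameur, Bianchi and Jakubowicz \cite[Lemma~1, Thm.~1]{BBJ}
use the coarea formula to characterize, through cuts, when scalar total variation minimization has a
globally constant solution. A clipped value also occurs in their explicit solution of a quadratic example
\cite[Thm.~4]{BBJ}. Jung \cite{Jung} treats the squared Euclidean penalty by freezing the nodes outside a
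cluster and comparing with a fixed vector inside it, which yields approximate agreement. We borrow both the
coarea argument and the cluster-wise comparison. A similar comparison, with cluster averages and an assumed
bound on the solutions, proves the exact penalty result \cite[Thm.~2]{YG}.

Two further devices are standard. One is to study the variation of a vector-valued map through its distance
from a point (cf.\ \cite{Amb}). The other is to localize a convex problem by moving along a segment towards
the target (cf.\ \cite[Ch.~6]{BvdG}). What we add is the choice of competitor that lets these tools prove the
whole theorem at once.

\subsection{Contribution}

\begin{itemize}
\item We prove \cite[Thm.~2]{STZJ} for every norm and every weighted graph, under the original assumptions.
The proof uses the tangent inequality for convex functions, the triangle inequality and an integral over
level sets. It invokes no result from the works cited above.
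\item The same argument halves the error bound. Its conclusions for a cluster hold for every solution,
whether or not the other clusters are well-connected.
\end{itemize}

\subsection{Outline}

Sections \ref{sec_problem} and \ref{sec_gtv} recall the setting of \cite{STZJ}. Section \ref{sec_why}
states the theorem and explains the idea of the proof. The Appendix contains the complete proof.

\subsection{Notation}

We fix an arbitrary norm $\|\cdot\|$ on $\mathbb{R}^{d}$ and write $\|\cdot\|_{*}$ for its dual, so that
$|\mathbf{g}^{T}\vv| \leq \|\mathbf{g}\|_{*}\|\vv\|$. As in the analysis of \cite{STZJ}, the same norm
is used in the penalty and in the assumptions.

\section{Problem Formulation}
\label{sec_problem}

\subsection{Networked Models}

The empirical graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ is finite and undirected. Its edges
$\{i,i'\}$ have weights $A_{i,i'}=A_{i',i}>0$, and $A_{i,i'}=0$ for all other pairs. Node $i$ has a parameter
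vector $\vw^{(i)}\in\mathbb{R}^{d}$ and a local loss $L_{i}:\mathbb{R}^{d}\to\mathbb{R}$. We write $\vw$ for the
collection of all parameter vectors.

\subsection{Clusters and Local Losses}

The nodes are partitioned into clusters $\cC^{(1)},\ldots,\cC^{(k)}$. The pooled loss, the pooled model and the
weighted boundary of $\cC^{(c)}$ are
\[
f^{(c)} := \sum_{i\in\cC^{(c)}} L_{i}, \qquad
\wbar^{(c)} := \argmin_{\vv\in\mathbb{R}^{d}} f^{(c)}(\vv), \qquad
|\partial\cC^{(c)}| := \sum_{i\in\cC^{(c)}} b_{i}.
\]
Here, $b_{i} := \sum_{i'\notin\cC^{(c)}} A_{i,i'}$ is the weight joining node $i\in\cC^{(c)}$ to other clusters.
The pooled model exists and is unique by Assumption \ref{ass_convex} below, and
$\nabla f^{(c)}(\wbar^{(c)})=\mathbf{0}$.

\begin{assumption}[Clustering]
\label{ass_cluster}
For every cluster $\cC^{(c)}$ and node $i\in\cC^{(c)}$,
\begin{equation}
\label{eq_delta}
\|\nabla L_{i}(\wbar^{(c)})\|_{*} \leq \delta^{(i)}.
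\end{equation}
\end{assumption}

\begin{assumption}[Convexity and Smoothness]
\label{ass_convex}
Every $L_{i}$ is convex and differentiable. There are constants $\beta^{(i)}\geq 0$ and $\alpha^{(c)}>0$ such that,
for all nodes, all clusters and all $\vv,\vv'\in\mathbb{R}^{d}$,
\begin{gather}
\|\nabla L_{i}(\vv')-\nabla L_{i}(\vv)\|_{*} \leq \beta^{(i)}\|\vv'-\vv\|, \label{eq_beta}\\
f^{(c)}(\vv') \geq f^{(c)}(\vv)+\nabla f^{(c)}(\vv)^{T}(\vv'-\vv)+(\alpha^{(c)}/2)\|\vv'-\vv\|^{2}. \label{eq_alpha}
\end{gather}
\end{assumption}

\section{Generalized Total Variation Minimization}
\label{sec_gtv}

Given $\lambda>0$, GTV minimization with a norm penalty is the problem
\begin{equation}
\label{eq_gtv}
\what\in\argmin_{\vw} F(\vw), \qquad
F(\vw) := \sum_{i\in\mathcal{V}} L_{i}(\vw^{(i)})
+\lambda\sum_{\{i,i'\}\in\mathcal{E}} A_{i,i'}\|\vw^{(i)}-\vw^{(i')}\|.
\end{equation}
The clusters do not appear in $F$. They enter only the analysis.

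\section{Why Does It Work?}
\label{sec_why}

For $\cA\subseteq\cC^{(c)}$, let $\cut(\cA) := \sum_{i\in\cA}\sum_{i'\in\cC^{(c)}\setminus\cA} A_{i,i'}$ be the weight
joining $\cA$ to the rest of its cluster.

\begin{definition}[Well-Connected Cluster]
\label{def_well}
The cluster $\cC^{(c)}$ is well-connected if, for some node $i_{0}\in\cC^{(c)}$,
\begin{equation}
\label{eq_well}
\sum_{i\in\cA}\Big[\, b_{i}+\beta^{(i)}|\partial\cC^{(c)}|/\alpha^{(c)}+\delta^{(i)}/\lambda \,\Big] < \cut(\cA)
\quad\text{for all non-empty } \cA\subseteq\cC^{(c)}\setminus\{i_{0}\}.
\end{equation}
\end{definition}

This is \cite[Def.~1]{STZJ}. We have only made explicit that the sum covers all three terms and that the
empty set, for which \eqref{eq_well} would read $0<0$, is excluded.

\begin{theorem}
\label{thm_main}
Let Assumptions \ref{ass_cluster} and \ref{ass_convex} hold, and let $\what$ be any solution of \eqref{eq_gtv}.
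On each well-connected cluster $\cC^{(c)}$,
\begin{itemize}
\item the solution is constant: $\what^{(i)}=\what^{(i')}$ for all $i,i'\in\cC^{(c)}$;
\item its distance from the pooled model satisfies
\begin{equation}
\label{eq_bound}
\|\what^{(i)}-\wbar^{(c)}\| \leq \lambda|\partial\cC^{(c)}|/\alpha^{(c)} \quad\text{for all } i\in\cC^{(c)}.
\end{equation}
\end{itemize}
If all clusters are well-connected, then \eqref{eq_gtv} has exactly one solution.
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Theorem \ref{thm_main} contains \cite[Thm.~2]{STZJ}, which assumes that all clusters are well-connected and has
an extra factor $2$ in \eqref{eq_bound}. In the proof printed in \cite{STZJ}, that factor carries over to the flow
demands, so the last step there needs \eqref{eq_well} with $2\beta^{(i)}$ in place of $\beta^{(i)}$. The smaller
radius removes this mismatch.

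The proof starts from the natural attempt to copy $\vw^{(i_{0})}$ to the whole cluster. This saves the penalty on
all internal edges. By \eqref{eq_well}, the saving outweighs the cost if the copied vector lies in the ball
described by \eqref{eq_bound}, because the local gradients are small there. We do not know in advance that
$\vw^{(i_{0})}$ lies in this ball, so we clip it first. Clipping costs nothing: outside the ball, the pooled loss
grows radially at a rate of at least $\lambda|\partial\cC^{(c)}|$, and the boundary penalty cannot change faster
than that.

The constant in \eqref{eq_bound} cannot be lowered. Take $d=1$ and two single-node clusters joined by an edge of
weight one. Both are trivially well-connected. Let $L_{1}(v)=(\alpha/2)(v-a)^{2}$ and $L_{2}(v)=(\alpha/2)(v+a)^{2}$
with $a>\lambda/\alpha$. The gradient of $F$ vanishes at $(a-\lambda/\alpha,\,-a+\lambda/\alpha)$, so this point is
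the solution, and it attains \eqref{eq_bound} with equality.

\section{Conclusion}

Exact agreement within a well-connected cluster and closeness to the pooled model have a common cause:
clipping and copying would improve any parameter choice that lacks either property. The cut condition is used
only on the level sets of the distance to one node's parameters, so it never has to be converted into a flow.

\appendix[Proof of Theorem \ref{thm_main}]

Fix a well-connected cluster $\cC$ with its node $i_{0}$, and drop the superscript $(c)$. Put
\[
R := \lambda|\partial\cC|/\alpha, \qquad \gamma_{i} := \lambda b_{i}+\beta^{(i)}R+\delta^{(i)}.
\]
Then \eqref{eq_well} reads $\sum_{i\in\cA}\gamma_{i}<\lambda\cut(\cA)$.

\emph{The competitor.} Given any $\vw$, let $\vx := \vw^{(i_{0})}$ and clip it to the ball of radius $R$ around $\wbar$:
\[
\vv := \begin{cases}
\vx & \text{if } \|\vx-\wbar\|\leq R,\\
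\wbar+R\,(\vx-\wbar)/\|\vx-\wbar\| & \text{otherwise.}
\end{cases}
\]
Let $\vw'$ equal $\vv$ at every node of $\cC$ and agree with $\vw$ elsewhere. We will show that
\begin{equation}
\label{eq_claim}
F(\vw')<F(\vw) \quad\text{unless } \vw'=\vw.
\end{equation}
Every solution therefore satisfies $\vw=\vw'$. Since $\|\vv-\wbar\|\leq R$, this gives both items of the theorem.

We first note that
\begin{equation}
\label{eq_clip}
\nabla f(\vv)^{T}(\vx-\vv) \geq \alpha R\,\|\vx-\vv\|.
\end{equation}
Both sides vanish if $\vv=\vx$, and also if $R=0$, since then $\vv=\wbar$. Otherwise $\|\vv-\wbar\|=R$ and
$\vx-\vv=(\|\vx-\vv\|/R)(\vv-\wbar)$. Adding \eqref{eq_alpha} for the pairs $(\vv,\wbar)$ and $(\wbar,\vv)$ gives
$\nabla f(\vv)^{T}(\vv-\wbar)\geq\alpha R^{2}$, and \eqref{eq_clip} follows.

\emph{The comparison.} For $i\in\cC$ and $t\geq 0$, write
\[
r_{i} := \|\vw^{(i)}-\vx\|, \qquad
\cA_{t} := \{i\in\cC : r_{i}>t\}, \qquad
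T := \sum_{\{i,i'\}\in\mathcal{E}:\ i,i'\in\cC} A_{i,i'}\|\vw^{(i)}-\vw^{(i')}\|.
\]
Then
\begin{align}
F(\vw)-F(\vw')
&\stackrel{(a)}{\geq} \lambda T+\sum_{i\in\cC}\Big[\nabla L_{i}(\vv)^{T}(\vw^{(i)}-\vv)-\lambda b_{i}\|\vw^{(i)}-\vv\|\Big] \nonumber\\
&\stackrel{(b)}{\geq} \lambda T-\sum_{i\in\cC}\big(\|\nabla L_{i}(\vv)\|_{*}+\lambda b_{i}\big)r_{i}
 +\Big[\nabla f(\vv)^{T}(\vx-\vv)-\alpha R\,\|\vx-\vv\|\Big] \nonumber\\
&\stackrel{(c)}{\geq} \lambda T-\sum_{i\in\cC}\gamma_{i}r_{i} \nonumber\\
&\stackrel{(d)}{\geq} \int_{0}^{\max_{i}r_{i}}\Big[\lambda\cut(\cA_{t})-\sum_{i\in\cA_{t}}\gamma_{i}\Big]\,dt. \label{eq_chain}
\end{align}
The four steps are justified as follows.
\begin{itemize}
\item[$(a)$] Use the convexity of each $L_{i}$ and the triangle inequality on each edge leaving $\cC$.
\item[$(b)$] Split $\vw^{(i)}-\vv=(\vw^{(i)}-\vx)+(\vx-\vv)$, and use $\sum_{i\in\cC}\nabla L_{i}=\nabla f$ and
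$\lambda\sum_{i\in\cC}b_{i}=\alpha R$.
\item[$(c)$] The bracket is non-negative by \eqref{eq_clip}, and
$\|\nabla L_{i}(\vv)\|_{*}\leq\delta^{(i)}+\beta^{(i)}R$ by \eqref{eq_delta} and \eqref{eq_beta}.
\item[$(d)$] Node $i$ lies in $\cA_{t}$ for $t$ in an interval of length $r_{i}$. An edge $\{i,i'\}$ inside $\cC$ has
exactly one end in $\cA_{t}$ for $t$ in an interval of length $|r_{i}-r_{i'}|\leq\|\vw^{(i)}-\vw^{(i')}\|$.
\end{itemize}

For $0\leq t<\max_{i}r_{i}$, the set $\cA_{t}$ is non-empty and omits $i_{0}$, so the integrand in \eqref{eq_chain} is
positive by \eqref{eq_well}. Hence $F(\vw)>F(\vw')$ if some $r_{i}>0$. If all $r_{i}=0$, then $\vw$ equals $\vx$ on $\cC$,
and $\vw'\neq\vw$ means $\vv\neq\vx$. In that case step $(a)$ is strict, because
$f(\vx)-f(\vv)>\nabla f(\vv)^{T}(\vx-\vv)$ by \eqref{eq_alpha}. This proves \eqref{eq_claim}.

\emph{Existence and uniqueness.} Suppose that all clusters are well-connected. Let $\mathcal{K}$ be the compact convex
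set of all $\vw$ that are constant and obey the bound \eqref{eq_bound} on every cluster. Applying $\vw\mapsto\vw'$ to each
cluster in turn moves any $\vw$ into $\mathcal{K}$ without increasing $F$. A minimizer of the continuous function $F$ over
$\mathcal{K}$ therefore solves \eqref{eq_gtv}. It is the only solution, since all solutions lie in $\mathcal{K}$, where $F$ is
strictly convex by \eqref{eq_alpha}. \hfill$\square$

\end{document}
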